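# Neuro-Adaptive Control of Unknown Underactuated Mechanical Systems with Weak Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much torque a robot with unknown dynamics needs in order to visit given targets by a deadline $D$. We consider smooth mechanical systems with periodic coordinates that satisfy the Lie algebra rank condition. They may have passive joints and viscous friction of size $\gamma\ge0$. We give a closed-form neuro-adaptive policy that uses exact state measurements, no model, and inputs bounded by $\bar u\le1$. From a random initial state with a density, it visits any finite sequence of open targets by time $D$, with probability at least $1-\delta$, whenever $\bar u\ge K(\gamma+1/D)$. The constant $K$ depends on the system, the targets, the initial law and $\delta$, but not on $\gamma$, $D$ or $\bar u$. If some target lies at strictly higher energy than the preceding one, this order is optimal even among controllers that know the model. For positive friction, suitable fixed parameters meet recurring deadlines at all but a fraction $\delta$ of times, from almost every initial state. Without friction, any equilibrium with stabilizable linearization can be reached asymptotically from almost every initial state with arbitrarily small torque, either by a model-free policy or by a smooth static feedback that depends on the model. The assumptions hold for the torque-limited pendulum, the standard acrobot, and the cart-pole on a periodic track.

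## 1 Introduction

Controllers for unknown dynamics usually obtain their guarantees by cancelling or dominating the unknown terms, so the actuators must be as strong as those terms. A task may need much less. Lifting a pendulum slowly along a planned path takes the full gravity torque, whereas a weak motor can bring it to the top by swinging.

Verginis, Xu and Topcu (2021) set out to satisfy temporal-logic tasks with neither a parametric model nor unnecessarily large inputs. They combine a neural network with adaptive feedback and prove asymptotic tracking of a geometric plan. Their main theorem needs a positive definite input matrix and a growth condition on the dynamics under the network. Their pendulum experiment raises the torque limit of the benchmark, and they leave the original limit, the acrobot and the cart-pole open. These systems cannot follow a general geometric plan. The underlying question is how much torque the *task* requires, and whether not knowing the model increases that amount.

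### 1.1 Contributions and Significance

We answer this question for visiting tasks on smooth mechanical systems that have periodic coordinates and satisfy the Lie algebra rank condition. Let $\gamma$ be the size of the viscous friction and $D$ the deadline.

Firstly, one explicit policy completes every finite sequence of visits with inputs of order $\gamma+1/D$, when this quantity is small. It succeeds with any prescribed probability below one, from any initial law with a density (Theorem 1). The policy does not know the inertia, the potential, the friction or even the targets. For $\gamma>0$, a version with suitable fixed parameters meets recurring deadlines at all but a small fraction of times, from almost every initial state (Theorem 2).

Secondly, the order $\gamma+1/D$ is necessary for every controller if the task requires a gain in energy and there is no disturbance (Theorem 3). For such tasks, knowing the model saves at most a factor independent of $\gamma$ and $D$. Feedback is essential: on the frictionless pendulum, no input independent of the initial state achieves this order.

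Thirdly, for frictionless systems and equilibria with stabilizable linearization, we obtain swing-up and balancing from almost every initial state with arbitrarily small torque (Theorem 4). This can be done without a model. With a model, a single smooth static feedback suffices.

The mechanism differs from domination. The adaptation law nearly preserves a probability measure on states and network weights, which keeps the weights small. The rank condition implies that the weights must grow linearly for as long as a target is avoided. Together these facts limit how long a target can be avoided.

### 1.2 Related work

Funnel and prescribed-performance controllers track references without a model under relative-degree assumptions, using inputs that dominate the drift (Bechlioulis and Rovithakis, 2014; Schaa and Berger, 2026). Wang et al. (2026) use dither to track with unknown control direction at relative degree one. Trakas et al. (2026) enforce input limits with the help of a nominal model. Boffi et al. (2022) give non-parametric adaptive laws for matched uncertainty. These results do not cover actuators that are arbitrarily weak relative to an unknown drift.

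Conservative systems are controllable under the rank condition (Lobry, 1974; Bonnard, 1981; Hairer, 2005), but these theorems give no bound on time. Burago et al. (2016) study travel in a known incompressible flow when the control acts in every direction. Ovseevich (2013) proves that the minimum time to stop a known pendulum has order $1/\bar u$. Energy-based swing-up designs use the model (Spong, 1995; Åström and Furuta, 2000; Sachtler et al., 2026). Continuous almost global stabilizers are known for the pendulum (Angeli, 2001; Rantzer and Ceragioli, 2001). We know of no earlier time bound of order $1/\bar u$, or smooth almost global stabilizer, for general underactuated systems under the rank condition, even with a model.

Our design borrows several ideas. Its averaged dynamics form a generalized Nosé–Hoover thermostat (Hoover, 1985; Kusnezov et al., 1990), with many variables as in Liu and Tuckerman (2000) and bounded coupling as in Tapias et al. (2017). Such thermostats use the masses and can fail to be ergodic (Legoll et al., 2007). A similar product measure appears for self-repelling diffusions (Benaïm and Gauthier, 2017). The dither comes from extremum seeking (Dürr et al., 2013), and the resulting update resembles differential Hebbian learning (Der and Martius, 2015). We also use a change of variables familiar from fluctuation theorems (Evans and Searles, 2002), the density argument of Rantzer (2001), and the search through gains of Mårtensson (1985).

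## 2 Preliminaries and Problem Formulation

### 2.1 Signal interval temporal logics

The state is $\bar x=(x,\dot x)\in\mathcal X=\mathbb T^n\times\mathbb R^n$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *target* is a nonempty open set $O\subset\mathcal X$, which we identify with the predicate $\bar x\in O$. The formula $F_{[0,D]}\varphi$ holds at time $t$ if $\varphi$ holds at some time in $[t,t+D]$. For targets $O_1,\dots,O_p$, define

$$
\varphi_{\rm seq}=F_{[0,D]}\big(O_1\wedge F_{[0,D]}(O_2\wedge\cdots\wedge F_{[0,D]}O_p)\big),
\qquad
\varphi_{\rm all}=\bigwedge_{i=1}^pF_{[0,D]}O_i .
$$

We require $\varphi_{\rm seq}$ at time zero. Requiring $\varphi_{\rm all}$ at all times gives the type of task in the experiments of Verginis et al. (2021).

### 2.2 Problem Statement

Consider

$$
M(x)\ddot x+\Gamma(x,\dot x)+\nabla U(x)=Bu+\gamma\big(w(t)-R(x)\dot x\big),\qquad u\in\mathbb R^m. \tag{1}
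$$

The matrices $M$ and $R$ are smooth, symmetric and positive definite. The term $\Gamma$ is the Coriolis term of $M$, the potential $U$ is smooth with $\min U=0$, and $B$ is constant. The disturbance $w$ is a fixed continuous function with $|w|\le1$, and $\gamma\in[0,1]$.

All these terms are unknown. The controller measures $\bar x$ and the motor speeds $y=B^\top\dot x$. We write $\|u\|_\infty=\sup_t\max_i|u_i(t)|$ and $H=\frac12\dot x^\top M\dot x+U$.

In first-order form, (1) reads

$$
\dot{\bar x}=X_0+\sum_{i=1}^mu_iX_i+\gamma Y_t,
$$

where $X_0$ generates the free motion, $X_i=(0,M^{-1}Be_i)$, and $Y_t=(0,M^{-1}(w-R\dot x))$.

**Assumption 1.** The Lie algebra generated by $X_0,\dots,X_m$ spans the tangent space at every point of $\mathcal X$.

Brackets with the drift are allowed, so a single motor can suffice. The objective is to satisfy the tasks with $\|u\|_\infty$ as small as possible.

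## 3 Main Results

### 3.1 Neural network

Let $(k_j,\omega_j,b_j)_{j\ge1}$ enumerate $\mathbb Z^n\times\mathbb Q^n\times\{0,\pi/2\}$. The hidden units are

$$
\Phi_j(\bar x)=\frac{2^{-j}e^{-|\dot x|^2}}{(1+|k_j|+|\omega_j|)^2}\cos(k_j^\top x+\omega_j^\top\dot x+b_j).
$$

For width $N$ and weights $\theta\in\mathbb R^{m\times N}$, the outputs are

$$
\pi_i(\bar x,\theta)=\sum_{j=1}^N\tanh(\theta_{ij})\Phi_j(\bar x),\qquad i=1,\dots,m.
$$

Thus $|\pi_i|\le1$. No off-line training is needed.

### 3.2 Feedback control design

Fix any $\beta>0$. Time is divided into consecutive *episodes*. Each has a gain $\epsilon\in(0,1]$, a width $N$, a duration $T$, and a dither period $h$ with $T/h\in\mathbb N$.

At the start of each episode, the weights are drawn afresh and independently with density $1/(\pi\cosh\theta)$. The system itself is never reset. With $t$ measured from the start of the episode, let $d_i(t)=(-1)^{\lfloor2^it/h\rfloor}$. The policy is

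$$
u_i=\epsilon\big(d_i+\pi_i(\bar x,\theta)\big),
\qquad
\dot\theta_{ij}=d_i\,\frac{d}{dt}\Phi_j(\bar x)-\epsilon\beta\,y_i\,\Phi_j(\bar x). \tag{2}
$$

It satisfies $|u_i|\le2\epsilon$. Since $d_i$ is piecewise constant, the first term of the adaptation law integrates to differences of values of $\Phi_j$. No acceleration is measured.

Given a torque bound $\bar u\in(0,1]$, the following schedule for episodes $k=1,2,\dots$ requires no tuning:

$$
\epsilon_k=\frac{\bar u}{2k},\qquad N_k=k,\qquad T_k=\frac{k^2}{\bar u},\qquad h_k=\frac{T_k}{\lceil k^{12}/\bar u^2\rceil}. \tag{3}
$$

The theorems below are proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $\bar x(0)$ have an absolutely continuous law $\nu$. For any targets $O_1,\dots,O_p$ and any $\delta>0$, there is a constant $K$ such that, whenever*

$$
K\Big(\gamma+\frac1D\Big)\le\bar u\le1,
$$

*the policy (2), (3) has $\|u\|_\infty\le\bar u$ and, with probability at least $1-\delta$, visits $O_1,\dots,O_p$ in this order during $[0,D]$. In particular, it then satisfies $\varphi_{\rm seq}$. The constant $K$ depends only on $M,U,R,B,\beta,\nu,\delta$ and the targets.*

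*If $\gamma=0$, then for every $\bar u\in(0,1]$, almost surely every target is visited in infinitely many episodes.*

With positive friction, fixed parameters give a guarantee on the infinite horizon.

**Theorem 2.** *Let Assumption 1 hold. For any targets $O_1,\dots,O_p$ and any $\delta>0$, there is a constant $K$, depending only on $M,U,R,B,\beta,\delta$ and the targets, with the following property. Suppose that all episodes have the same parameters, with*

$$
T=\frac D2,\qquad N\ge K,\qquad 0<h\le\gamma,\qquad K\Big(\gamma+\frac1D\Big)\le\epsilon\le\frac1K .
$$

*Then, for almost every initial state and almost surely, the set of times at which $\varphi_{\rm all}$ fails under (2) has upper density at most $\delta$.*

The next theorem gives the matching lower bound. It also shows that action noise, whatever its correlation in time, cannot replace the feedback.

**Theorem 3.** *Let $w=0$.*

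*(a) Suppose that $\sup_{O_1}H<\inf_{O_2}H$. There is $c>0$, independent of $\gamma\in[0,1]$ and $D$, such that every solution of (1) that goes from $O_1$ to $O_2$ in time at most $D$ has $\|u\|_\infty\ge c(\gamma+1/D)$.*

*(b) Consider $\ddot x+\sin x=u$, and let $0<E_1<E_2<2$. Let $\bar x(0)$ have a bounded density supported in $\{H\le E_1\}$. For every $S>0$,*

$$
\lim_{\bar u\to0}\ \sup_u\ \mathbb P\Big(\max_{t\le S/\bar u}H(\bar x(t))\ge E_2\Big)=0,
$$

*where the supremum is over all deterministic or random signals that are bounded by $\bar u$ and independent of $\bar x(0)$.*

Part (a) also applies to the conclusion of Theorem 2 when $\delta<1/2$. In that case $\varphi_{\rm all}$ holds at both $t$ and $t+D$ for some $t$, which forces a passage from $O_1$ to $O_2$ in time at most $2D$.

**Extension to swing-up and balancing**

Let $\bar x^*=(x^*,0)$ be an equilibrium of $X_0$, and put $e=(\sin(x-x^*),\dot x)$, with the sine taken componentwise. Enumerate all pairs $(G_\ell,r_\ell)$ of a rational $m\times2n$ matrix and a rational number in $(0,1)$. Trial $\ell$ has three steps.

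1. Run (2), (3) from episode 1 until a dither period ends with $\operatorname{dist}(\bar x,\bar x^*)<r_\ell^2$.
2. Switch to $u=G_\ell e$, with each component saturated at $\pm\bar u$.
3. At times $\tau=1,2,\dots$ after the switch, check that $\operatorname{dist}(\bar x,\bar x^*)\le r_\ell\exp(-r_\ell\tau)$. At the first failure, start trial $\ell+1$.

**Theorem 4.** *Let $\gamma=0$ and $\bar u\in(0,1]$. Suppose that Assumption 1 holds and that the linearization at $\bar x^*$ is stabilizable.*

*(a) For almost every initial state, almost surely one of the trials never ends, and during it $\bar x(t)\to\bar x^*$ exponentially.*

*(b) There is a $C^\infty$ static feedback, bounded by $\bar u$ and depending on the model, under which $\bar x^*$ is locally exponentially stable and attracts almost every initial state.*

## 4 Benchmark Systems

For the cart-pole, with periodic cart position $x_1$ and pole angle $x_2$,

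$$
M=\begin{bmatrix}m_1&m_3\cos x_2\\ m_3\cos x_2&m_2\end{bmatrix},\qquad U=b(1-\cos x_2),\qquad B=e_1 .
$$

For the acrobot, $B=e_2$ and

$$
M=\begin{bmatrix}m_1+m_2+2m_3\cos x_2&m_2+m_3\cos x_2\\ m_2+m_3\cos x_2&m_2\end{bmatrix},
$$

$$
U=b_1(1-\cos x_1)+b_2\big(1-\cos(x_1+x_2)\big).
$$

All parameters are positive, and $m_1m_2>m_3^2$.

**Proposition 1.** *Assumption 1 holds for every fully actuated system, for every such cart-pole, and for every acrobot with*

$$
(m_1+m_3)b_2\ne(m_2+m_3)b_1. \tag{4}
$$

*The linearization is controllable at every equilibrium in the first case, and at the upright equilibrium in the other two.*

The proof is in Appendix B. The fully actuated case includes the pendulum and manipulators with revolute joints. The standard acrobot (Sutton, 1996) has $(m_1,m_2,m_3)=(2.25,1.25,0.5)$ and $b_1=3b_2$, so it satisfies (4).

## 5 Discussion and Limitations

Optimality refers to the dependence on $\gamma$ and $D$. We do not estimate $K$. The policy spreads the motion over the state space, so $K$ may be very large in high dimension, or for small or high-energy targets. The admissible parameters in Theorem 2 depend on the system through $K$ and $\gamma$.

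The guarantees do not apply to one prescribed initial state, such as exact rest. They do not cover obstacle avoidance or dry friction, and Theorem 4 gives no bound on the time to balance. The results therefore complement tracking theorems and do not contain them.

Finally, the dither becomes faster as the gain decreases, and we assume exact measurements.

## 6 Conclusion and Future Work

Under the rank condition, a closed-form adaptive network performs visiting tasks on unknown mechanical systems, in the probabilistic senses of Theorems 1 and 2, with torque of order $\gamma+1/D$. When the task requires a gain in energy, a model cannot improve this order. It remains open whether the same order is attainable without a model from every initial state, and whether it is attainable for balancing.

## 7 Reproducibility statement

The paper reports no simulations. The appendices contain all proofs and state the geometric results that they quote.

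## A Appendix

### Notation

Let $\mu$ be the probability measure proportional to $e^{-\beta H}\det M(x)\,dx\,d\dot x$, and write $\mu(f)=\int f\,d\mu$. The symbol $\operatorname{div}$ denotes divergence with respect to $\mu$. Liouville's theorem and $X_iH=y_i$ give

$$
\operatorname{div}(aX_0)=X_0a,\qquad \operatorname{div}(aX_i)=X_ia-\beta y_ia\quad(i\ge1). \tag{5}
$$

Similarly,

$$
\operatorname{div}Y_t=\beta\dot x^\top(R\dot x-w)-\operatorname{tr}(M^{-1}R)\ge c|\dot x|^2-C. \tag{6}
$$

Here and below, $c,C>0$ may change from line to line. They never depend on $\gamma$, $w$, $\bar u$ or the episode parameters, except in the proof of Theorem 4, where $\bar u$ is fixed.

Let $\lambda$ be the law of freshly drawn weights. Its logarithmic derivative in $\theta_{ij}$ is $-\tanh\theta_{ij}$. Episode $k$ occupies $[t_{k-1},t_k]$, and its initial and final weights are $\theta_k^{\rm in}$ and $\theta_k^{\rm out}$. The time average of $f(\bar x(t))$ over this episode is $\langle f\rangle_k$. Vector fields on $\mathcal X$ act on functions with $\theta$ held fixed.

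### Preliminary lemmas

We use two properties of the hidden units. The first follows from their definition:

$$
\sum_j\big(|\Phi_j|+|\nabla\Phi_j|+|\nabla^2\Phi_j|\big)\le C(1+|\dot x|)^{-4}. \tag{7}
$$

The second is that their finite linear combinations approximate every $a\in C_c^\infty(\mathcal X)$ in the norm

$$
\|f\|_*=\sup\,(1+|\dot x|)(|f|+|\nabla f|).
$$

Indeed, for a large integer $L$, let $f_L$ be the periodic extension of $ae^{|\dot x|^2}$ from the cube $\dot x\in[-\pi L,\pi L]^n$. Its $C^1$ norm does not depend on $L$, so $\|e^{-|\dot x|^2}f_L-a\|_*\to0$. The Fourier series of $f_L$ converges in $C^1$ and has frequencies in $\mathbb Z^n\times\mathbb Q^n$.

**Lemma 1.** *Let Assumption 1 hold, let $\Omega\subset\mathcal X$ be open and connected, and let $\phi\in C_c^\infty(\Omega)$ satisfy $\mu(\phi)=0$. There are $a_0,\dots,a_m\in C_c^\infty(\Omega)$ with*

$$
\phi=\sum_{i=0}^m\operatorname{div}(a_iX_i).
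$$

*Proof.* Let $\mathcal E$ be the space of all such sums. Let $\mathcal L$ be the space of smooth vector fields $P$ such that $\operatorname{div}(aP)\in\mathcal E$ for every $a\in C_c^\infty(\Omega)$. It contains $X_0,\dots,X_m$. It is closed under brackets, because

$$
\operatorname{div}(a[P,Q])=\operatorname{div}\big(\operatorname{div}(aQ)P\big)-\operatorname{div}\big(\operatorname{div}(aP)Q\big).
$$

To verify this identity, integrate against a test function $f$. Both sides give $\mu(a(QPf-PQf))$.

By Assumption 1 and a partition of unity, every smooth vector field $W$ with compact support in $\Omega$ is a finite sum of fields $aP$ with $a\in C_c^\infty(\Omega)$ and $P\in\mathcal L$. Hence $\operatorname{div}W\in\mathcal E$.

On a connected oriented manifold, a compactly supported top-degree form with zero integral has a compactly supported primitive (Lee, 2013, Theorem 17.30). Applied to $\phi\mu$, this gives such a field $W$ with $\operatorname{div}W=\phi$. ∎

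Now put $Z=X_0+\epsilon\sum_l\pi_lX_l$. Substituting the dynamics into (2), and using $d_i^2=1$ and (5), gives

$$
\dot\theta_{ij}=\epsilon\operatorname{div}(\Phi_jX_i)+d_iZ\Phi_j+\epsilon\sum_{l\ne i}d_id_lX_l\Phi_j+\gamma d_iY_t\Phi_j. \tag{8}
$$

Since $\Gamma$ is quadratic in $\dot x$, the bound (7) implies

$$
|\dot{\bar x}|+|Z|+|\nabla Z|\le C(1+|\dot x|)^2,\qquad \sum_{i,j}|\dot\theta_{ij}|\le C. \tag{9}
$$

The energy satisfies

$$
\dot H=y^\top u+\gamma\dot x^\top(w-R\dot x), \tag{10}
$$

so $|\dot H|\le C(1+H)$. Within each episode, the closed-loop flow therefore consists of diffeomorphisms of $\mathcal X\times\mathbb R^{m\times N}$.

The signals $d_i$, and $d_id_l$ for $i\ne l$, are $h$-periodic with zero mean. If $r$ is one of them and $g$ is absolutely continuous, integration by parts gives

$$
\Big|\int_{t_{k-1}}^t rg\,ds\Big|\le h\int_{t_{k-1}}^t|\dot g|\,ds+h|g(t)|. \tag{11}
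$$

The last term can be omitted at $t=t_k$.

Let $J(t)$ be the integral, along the solution from time zero, of the divergence of the closed-loop vector field with respect to $\mu\otimes\lambda$.

**Lemma 2.** *There are $c_1,C_1>0$, depending only on $M,U,R,B,\beta$, such that in every episode*

$$
J(t)-J(t_{k-1})\ge\int_{t_{k-1}}^t\Big[(c_1\gamma-C_1\epsilon h)|\dot x|^2-C_1(\gamma+h)\Big]ds-C_1h(1+|\dot x(t)|).
$$

*The last term can be omitted at $t=t_k$.*

*Proof.* The state equation contributes

$$
\epsilon\sum_i\operatorname{div}(\pi_iX_i)-\epsilon\beta\sum_id_iy_i+\gamma\operatorname{div}Y_t
$$

to the divergence. The weight equation contributes $\sum_{i,j}(\partial_{\theta_{ij}}-\tanh\theta_{ij})\dot\theta_{ij}$. In this sum, the first term of (8) yields $-\epsilon\sum_i\operatorname{div}(\pi_iX_i)$, which cancels the first term above. The total is

$$
\gamma\Big(\operatorname{div}Y_t-\sum_id_iY_t\pi_i\Big)+\sum_id_ig_i+\sum_{i\ne l}d_id_lg_{il},
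$$

where

$$
g_i=-\epsilon\beta y_i-Z\pi_i+\epsilon\sum_j\frac{\Phi_jX_i\Phi_j}{\cosh^2\theta_{ij}},\qquad g_{il}=-\epsilon X_l\pi_i .
$$

By (6) and (7), the expression multiplying $\gamma$ is at least $c|\dot x|^2-C$.

Apart from $\epsilon\beta y_i$, each term of $g_i$ and $g_{il}$ is bounded, has bounded partial derivatives in the weights, and has state gradient at most $C(1+|\dot x|)^{-2}$. By (9), each of the functions $g=g_i,g_{il}$ thus satisfies

$$
|g|\le C(1+|\dot x|),\qquad|\dot g|\le C(1+\epsilon|\dot x|^2).
$$

The claim follows from (11). ∎

**Lemma 3.** *Let $\mathbb E_\mu$ denote expectation when $\bar x(0)$ has law $\mu$. For measurable $f\ge0$,*

$$
\mathbb E_\mu\big[e^{J(t)}f(\bar x(t),\theta(t))\big]=(\mu\otimes\lambda)(f), \tag{12}
$$

*with either one-sided value of $\theta$ at an episode boundary. If the width is constant and $\lambda(e^V)<\infty$, then also*

$$
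\mathbb E_\mu\exp\Big(J(t_\ell)+\sum_{k=1}^\ell V(\theta_k^{\rm out})\Big)=\lambda(e^V)^\ell. \tag{13}
$$

*Proof.* By Liouville's formula, $e^{J(t)-J(t_{k-1})}$ is the Jacobian of the flow of episode $k$ with respect to $\mu\otimes\lambda$. In the first episode, (12) is therefore a change of variables.

It follows that the law of $\bar x(t_1)$, weighted by $e^{J(t_1)}$, is $\mu$. Weighted by $e^{J(t_1)+V(\theta_1^{\rm out})}$, it is $\lambda(e^V)\mu$. The next weights are drawn independently from $\lambda$, so both identities follow by induction. ∎

**Lemma 4.** *Let Assumption 1 hold, let $\phi\in C_c^\infty(\mathcal X)$ satisfy $\mu(\phi)=0$, and let $\eta>0$. There are $N_0$ and $C_2$ such that, in every episode with $N\ge N_0$, every solution satisfies*

$$
|\langle\phi\rangle_k|\le\eta+C_2\Big(\frac{1+V(\theta_k^{\rm in})+V(\theta_k^{\rm out})}{\epsilon T}+\epsilon+\frac{\gamma+h}{\epsilon}\Big),
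$$

*where $V(\theta)=\frac12\sum_i\sum_{j\le N_0}|\theta_{ij}|$. Moreover, $\lambda(e^V)<\infty$.*

*Proof.* Take $a_0,\dots,a_m$ from Lemma 1. By (5), $|\operatorname{div}(fX_i)|\le C\|f\|_*$ for $i\ge1$. We can therefore choose $\hat a_i=\sum_{j\le N_0}\alpha_{ij}\Phi_j$ with

$$
\Big|\phi-X_0a_0-\sum_{i=1}^m\operatorname{div}(\hat a_iX_i)\Big|\le\eta\quad\text{on }\mathcal X .
$$

Along solutions, $|\frac d{dt}a_0-X_0a_0|\le C(\epsilon+\gamma)$. Hence

$$
|\langle X_0a_0\rangle_k|\le C(1/T+\epsilon+\gamma).
$$

Next, multiply (8) by $\alpha_{ij}$, sum, and integrate over the episode. By (7) and (9), the functions $Z\hat a_i$ and $X_l\hat a_i$ have bounded time derivatives, and $Y_t\hat a_i$ is bounded. Thus (11) gives

$$
\Big|\sum_{i,j}\alpha_{ij}(\theta_k^{\rm out}-\theta_k^{\rm in})_{ij}-\epsilon T\sum_{i=1}^m\langle\operatorname{div}(\hat a_iX_i)\rangle_k\Big|\le C(h+\gamma)T .
$$

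Divide by $\epsilon T$ and combine the three estimates, using $\epsilon\le1$. Finally, $\lambda(e^V)<\infty$ because $1/\cosh\theta\le2e^{-|\theta|}$. ∎

We apply Lemma 4 as follows. Given a target $O$ and a cutoff $\psi\in C_c^\infty(\mathcal X)$ with $0\le\psi\le1$, choose $\psi_O\in C_c^\infty(O)$ with $\mu(\psi_O)=\mu(\psi)$. Set $\phi=\psi-\psi_O$. Outside $O$ we have $\phi+(1-\psi)=1$. Hence

$$
\mathbf 1\{\text{episode }k\text{ misses }O\}\le|\langle\phi\rangle_k|+\langle1-\psi\rangle_k. \tag{14}
$$

### Proof of Theorem 1

The input bound follows from $2\epsilon_k\le\bar u$. Choose $A$ so large that the event

$$
\mathcal G=\Big\{\frac{d\nu}{d\mu}(\bar x(0))\le A,\ \ H(\bar x(0))\le A\Big\}
$$

has probability at least $1-\delta/2$.

Fix $k$ and suppose that $\gamma\le\bar u/k^3$. By (10), $\frac d{dt}\sqrt{1+H}\le C\bar u$. Since $t_j\le j^3/\bar u$, on $\mathcal G$ we have

$$
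1+|\dot x|\le Cj^3\quad\text{in episode }j\le k. \tag{15}
$$

The schedule gives $h_j\le\bar uj^{-10}$, so $h_jj^6T_j\le j^{-2}$. Also $\gamma t_k\le1$. By Lemma 2, on $\mathcal G$ and throughout episode $k$,

$$
J(t)\ge-C\sum_{j\le k}(h_jj^6+\gamma)T_j-Ch_kk^3\ge-C .
$$

Together with (12), this yields

$$
\mathbb E\big[\mathbf 1_{\mathcal G}f(\bar x(t),\theta(t))\big]\le A'(\mu\otimes\lambda)(f)\qquad(f\ge0) \tag{16}
$$

in episode $k$, where $A'=Ae^C$ does not depend on $k$, $\bar u$, $\gamma$ or $w$.

Fix a target $O$ and $\eta>0$. Choose $\psi$ in (14) with $\mu(1-\psi)\le\eta$. We have

$$
\frac1{\epsilon_kT_k}=\frac2k,\qquad\epsilon_k\le\frac1k,\qquad\frac{\gamma+h_k}{\epsilon_k}\le\frac4k .
$$

Apply Lemma 4, and apply (16) to $V$ and to $1-\psi$. For $k\ge N_0$, inequality (14) gives

$$
\mathbb P\big(\mathcal G\cap\{\text{episode }k\text{ misses }O\}\big)\le(1+A')\eta+\frac{C_{O,\eta}}k. \tag{17}
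$$

Choose first $\eta$ and then $k_0$ so that, for each of the $p$ targets and every $k>k_0$, we have $k\ge N_0$ and the right side of (17) is at most $\delta/(2p)$. Set $K=(k_0+p)^3$.

If $\bar u\ge K(\gamma+1/D)$, then $\gamma\le\bar u/k^3$ for all $k\le k_0+p$, and $t_{k_0+p}\le K/\bar u\le D$. By a union bound, with probability at least $1-\delta$, episode $k_0+i$ visits $O_i$ for every $i$.

If $\gamma=0$, then (17) holds for all large $k$. Since $\eta$ and $\delta$ are arbitrary, the probability that episode $k$ misses $O$ tends to zero. Hence $O$ is almost surely visited in infinitely many episodes. Applying this to a countable base of $\mathcal X$ completes the proof. ∎

### Proof of Theorem 2

By Fubini's theorem, it suffices to prove the conclusion almost surely when $\bar x(0)$ has law $\mu$.

Take $K\ge\max\{1,2C_1/c_1\}$. Since $h\le\gamma$ and $\epsilon\le1/K$, Lemma 2 gives

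$$
J(t_\ell)\ge\gamma\int_0^{\ell T}\Big(\frac{c_1}2|\dot x|^2-2C_1\Big)dt. \tag{18}
$$

Apply Markov's inequality to (13), followed by the Borel–Cantelli lemma. For each fixed $V$ with $\lambda(e^V)<\infty$, almost surely

$$
J(t_\ell)+\sum_{k\le\ell}V(\theta_k^{\rm out})\le\ell\log\lambda(e^V)+2\log\ell \tag{19}
$$

for all large $\ell$. Since $\gamma>0$, the case $V=0$ and (18) imply

$$
\limsup_{\ell\to\infty}\frac1\ell\sum_{k\le\ell}\langle|\dot x|^2\rangle_k\le\frac{4C_1}{c_1}. \tag{20}
$$

Put $\eta=\delta/(3p)$. Choose $r$ with $4C_1/(c_1r^2)\le\eta$, and a cutoff $\psi$ equal to one on $\{|\dot x|\le r\}$. Then $1-\psi\le|\dot x|^2/r^2$. By (20), the upper long-run average of $\langle1-\psi\rangle_k$ is at most $\eta$.

For a given target, take $\phi$ from (14), and $N_0$ and $V$ from Lemma 4. By (18) and (19),

$$
\limsup_{\ell\to\infty}\frac1\ell\sum_{k\le\ell}V(\theta_k^{\rm out})\le\log\lambda(e^V)+2C_1\gamma T .
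$$

The average of $V(\theta_k^{\rm in})$ tends to $\lambda(V)$ by the law of large numbers. For $K\ge N_0$, Lemma 4 and (14) now bound the upper density of episodes that miss the target by

$$
2\eta+C\Big(\frac1{\epsilon T}+\epsilon+\frac\gamma\epsilon\Big)\le2\eta+\frac{3C}K .
$$

Here $C$ does not depend on $K$. For large $K$, this bound is at most $\delta/p$ for each of the $p$ targets.

If $\varphi_{\rm all}$ fails at a time in episode $k$, then episode $k+1$ misses a target, because $D=2T$. The failure times therefore have upper density at most $\delta$. ∎

### Proof of Theorem 3

(a) The critical values of $U$ form a compact set, which is null by Sard's theorem. Choose an interval $[E_1,E_2]$ of positive length that avoids them and lies strictly between $\sup_{O_1}H$ and $\inf_{O_2}H$. On the compact band $\mathcal B=\{E_1\le H\le E_2\}$ we have $|\dot x|^2+|\nabla U|^2\ge c$.

Let $P=\nabla U^\top\dot x$. On $\mathcal B$, equations (1) and (10) and Young's inequality give

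$$
\dot H\le C|u|-c\gamma|\dot x|^2,\qquad \dot P\le C|u|+C|\dot x|^2-c|\nabla U|^2 .
$$

Fix a small $\sigma>0$, independent of $\gamma$, so that $W=H+\sigma\gamma P$ satisfies

$$
\dot W\le C|u|-c\gamma,\qquad|W-H|\le(E_2-E_1)/4\quad\text{on }\mathcal B .
$$

A solution from $O_1$ to $O_2$ contains a segment in $\mathcal B$ that runs from $H=E_1$ to $H=E_2$. If its duration is $\tau\le D$, then

$$
(E_2-E_1)/2\le\tau\big(C\|u\|_\infty-c\gamma\big),
$$

which proves the claim.

(b) By conditioning, we may assume that the input is deterministic. The flow then preserves area, so the density of $\bar x(t)$ keeps its initial bound.

Let $\mathcal P=\{H\le E_2\}$, and let $v_t(z)$ be the velocity at time $t$ of the free motion from $z\in\mathcal P$. These motions are oscillations and have zero mean velocity. In action-angle variables,

$$
v_t=\sum_{j\ne0}\hat v_j(I)e^{\mathrm ij(\alpha+\omega(I)t)},
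$$

where the pendulum frequency satisfies $\omega'(I)<0$. The Riemann–Lebesgue lemma and dominated convergence give

$$
q(t):=\int_{\mathcal P}v_0v_t\,dz=2\pi\sum_{j\ne0}\int|\hat v_j(I)|^2e^{\mathrm ij\omega(I)t}\,dI\longrightarrow0 .
$$

Divide time into windows of length $L$. Suppose that a window starts at time $s$ in the state $z\in\mathcal P$. By Grönwall's inequality, the work done in it differs by at most $C_L\bar u^2$ from

$$
\int_0^Lu(s+t)v_t(z)\,dt.
$$

As a function of $z$, this integral has $L^2(\mathcal P)$ norm at most $\bar u\,(2L\int_0^L|q|)^{1/2}$.

Since $|\dot x|\le2$ on $\mathcal P$, reaching $E_2$ requires work at least $E_2-E_1-2\bar uL$ in the complete windows before the first hitting time. All these windows start in $\mathcal P$, and there are at most $S/(\bar uL)$ of them. By the density bound and Markov's inequality,

$$
(E_2-E_1-2\bar uL)\,\mathbb P\Big(\max_{t\le S/\bar u}H\ge E_2\Big)\le CS\Big(\frac1L\int_0^L|q|\Big)^{1/2}+C_LS\bar u .
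$$

This bound is uniform in the input. Let $\bar u\to0$ and then $L\to\infty$. ∎

### Proof of Theorem 4

(a) By Fubini's theorem, we may give $\bar x(0)$ the law $\mu$.

A trial has only countably many possible switching and failure times. For each fixed choice of these times, the evolution consists of locally bi-Lipschitz flows, projections that discard weights, and independent draws of weights with a density. Each of these operations preserves absolute continuity. By induction, the state at the start of a trial has an absolutely continuous law, conditional on that trial being reached.

By Theorem 1, the policy of step 1, if continued indefinitely, would almost surely visit the ball of radius $r_\ell^2/2$ about $\bar x^*$ in infinitely many episodes. By (9) and (15), the displacement during one dither period of episode $k$ is $O(h_kk^6)$, which tends to zero. Hence step 1 almost surely ends.

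Stabilizing gains form a nonempty open set, so one of them, $G$, is rational. For small $r$, solutions of step 2 with this gain that start within distance $r^2$ satisfy

$$
\operatorname{dist}(\bar x,\bar x^*)\le Cr^2e^{-c\tau}\le re^{-r\tau}.
$$

A trial with such a pair $(G,r)$ cannot fail. Therefore that trial or an earlier one passes all its checks. The checks give exponential convergence at integer times. Local Lipschitz continuity of the closed loop at its equilibrium $\bar x^*$ extends this to all times.

(b) We construct a feedback together with a density that its flow expands, and blend it with a local stabilizer as in Rantzer and Ceragioli (2001).

*The local part.* In coordinates near $\bar x^*$, choose a linear feedback $\kappa$ that stabilizes the linearization, and a corresponding quadratic Lyapunov function $Q$. There are $r>0$ and $s_0<1$ such that, on the coordinate ellipsoid $\{Q\le r\}$,

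$$
|\kappa_i|\le\bar u,\qquad\Big(X_0+s\sum_i\kappa_iX_i\Big)Q\le-cQ\quad\text{for }s\in[s_0,1]. \tag{21}
$$

Put $F_0=X_0+\sum_i\kappa_iX_i$. Let $\rho_0=\exp(-b/(r-Q))$ on $\{Q<r\}$, and $\rho_0=0$ elsewhere. For large $b$,

$$
\operatorname{div}(\rho_0F_0)\ge\rho_0\big(bcQ/r^2-C\big)>0\quad\text{on }\{r/2\le Q<r\}.
$$

*The global part.* The set $\Omega=\mathcal X\setminus\{Q\le r/2\}$ is connected, since $\dim\mathcal X\ge2$. Choose nonnegative functions $\psi_0,\psi_1,\dots\in C_c^\infty(\Omega)$ with $\mu(\psi_j)=1$, such that $\psi_0$ is supported in $\{r/2<Q<r\}$ and the sets $\{\psi_j>0\}$, $j\ge1$, cover $\Omega$.

Apply Lemma 1 to each $\psi_j-\psi_0$. Sum the solutions with summable coefficients $\sigma_j>0$, chosen so small that the series converge uniformly with each of their derivatives. After rescaling the coefficients, we obtain smooth functions $a_i$ that vanish outside $\Omega$ and satisfy

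$$
\sum_{i=0}^m\operatorname{div}(a_iX_i)=\sum_{j\ge1}\sigma_j(\psi_j-\psi_0),\qquad|a_0|\le\frac12,\qquad|a_i|\le\frac{\bar u}2\quad(i\ge1).
$$

*The feedback.* For $\Lambda>0$, define

$$
\rho=1+a_0+\Lambda\rho_0,\qquad u_i=\frac{a_i+\Lambda\rho_0\kappa_i}{\rho}.
$$

This feedback is smooth and satisfies $|u_i|\le\bar u$. By (10), the closed-loop field $F$ is complete. Moreover,

$$
\operatorname{div}(\rho F)=\sum_{j\ge1}\sigma_j(\psi_j-\psi_0)+\Lambda\operatorname{div}(\rho_0F_0).
$$

For large $\Lambda$, this is positive throughout $\Omega$. On $\{Q\le r/2\}$ we have $u=s\kappa$ with $s=\Lambda\rho_0/(1+\Lambda\rho_0)$, and $s\ge s_0$ for large $\Lambda$. By (21), the equilibrium is exponentially stable and its basin contains $\{Q\le r/2\}$.

Let $\Sigma\subset\Omega$ be the complement of the basin. It is closed and invariant under the flow $\Psi_t$ of $F$. Since $\rho$ is bounded, Liouville's formula gives

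$$
0=\int_{\Psi_1\Sigma}\rho\,d\mu-\int_\Sigma\rho\,d\mu=\int_0^1\!\!\int_{\Psi_t\Sigma}\operatorname{div}(\rho F)\,d\mu\,dt=\int_\Sigma\operatorname{div}(\rho F)\,d\mu .
$$

The integrand is positive, so $\mu(\Sigma)=0$. ∎

## B Appendix

### Proof of Proposition 1

If $\operatorname{rank}B=n$, the fields $X_i$ and $[X_0,X_i]$ span the tangent space everywhere. This proves both claims in the fully actuated case.

The other two systems are analytic. By Nagano (1966), the orbits of an analytic family of vector fields are immersed submanifolds whose tangent spaces are the values of its Lie algebra. The rank is thus constant on each orbit, and it suffices to find a point of rank four in every orbit. Smooth fields tangent to all orbits have flows that preserve the orbits. They are closed under brackets and under multiplication by functions. We write $p=M\dot x$.

*Cart-pole.* Let $A=M^{-1}$. In the coordinates $(x,p)$, we have $X_1=\partial_{p_1}$ and

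$$
X_0=Z_0+p_1Z_1+p_1^2Z_2,
$$

where the $Z_j$ do not depend on $p_1$. Bracketing twice with $X_1$ shows that each $Z_j$ is tangent to the orbits.

The position components of $Z_0$ and $Z_1$ are $p_2Ae_2$ and $Ae_1$, and $Z_2=-\frac12A_{11}'(x_2)\partial_{p_2}$. Since $A_{11}=m_2/(m_1m_2-m_3^2\cos^2x_2)$, the rank is four wherever $p_2\sin2x_2\ne0$.

Every orbit contains such a point, as the following short moves show in turn:

- If $p_2=\sin x_2=0$, then $Z_1$ changes $x_2$, because $A_{12}\ne0$.
- If $p_2=0$ and $\sin x_2\ne0$, then $Z_0$ changes $p_2$.
- If $p_2\ne0$, then $Z_0$ changes $x_2$.

*Acrobot.* Use the coordinates $(x_1,x_2,p_1,y)$ with $y=\dot x_2$. Then $X_1$ is a positive multiple of $\partial_y$. Define

$$
g=M_{11}\partial_{x_1}U,\qquad W=\partial_{x_2}-\frac{M_{12}}{M_{11}}\partial_{x_1},\qquad P=p_1\partial_{x_1}-g\,\partial_{p_1}.
$$

Modulo $\partial_y$, we have $X_0=P/M_{11}+yW$. Hence $\partial_y$, $W$, $P$ and $[W,P]=-(Wg)\partial_{p_1}$ are tangent to the orbits. The rank is four wherever $p_1\,Wg\ne0$.

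Every integral curve of $W$ meets $\{x_2=0\}$. If $g=0$ at such a point, then $\sin x_1=0$, and by (4),

$$
Wg=\pm\big((m_1+m_3)b_2-(m_2+m_3)b_1\big)\ne0
$$

there. We can therefore follow $W$ until $g\ne0$, and then follow $P$ until $p_1\ne0$.

At the resulting point, the position components of $W$ and $P$ are independent. The nearby part of the orbit thus projects onto an open subset of $\mathbb T^2$. The analytic function $Wg$ is nonzero at the origin, so it is nonzero somewhere in this subset. This gives a point of rank four.

*Linearizations.* For both systems, the Hautus test shows that the upright linearization is uncontrollable exactly when $Mv$ and $\nabla^2U\,v$ are parallel for a nonzero $v$ with $B^\top v=0$. For the cart-pole, these vectors are $(-m_3,m_2)$ and $(0,-b)$, which are not parallel. For the acrobot, they are $(M_{11},M_{12})$ at $x_2=0$ and $-(b_1+b_2,b_2)$, which are not parallel by (4). ∎
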